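# Sharp Sensitivity Bounds for Optimal Portfolio Execution under Linear Price Impact

Claude

*Autonomous unpublished manuscript*

**Abstract**

An investor who liquidates $m$ assets over $N$ periods computes a mean-variance optimal strategy from estimated price impact matrices. For linear price impact, Moazeni, Coleman and Li bounded the resulting error in the strategy by a multiple of the error in the combined impact matrix. Their magnification factor can reach the order $\sqrt m\,N^4$ when short selling is allowed, and $\sqrt m\,N^8$ when it is prohibited, in the sense that every trade must be a sale. In this paper, we find the optimal factors. When the true and estimated combined impact matrices are symmetric positive definite, we prove Euclidean bounds whose constants are bounded in $m$ and $N$ and are best possible for $m\ge3$. When these matrices are also well conditioned, we determine the worst-case magnification, up to absolute constants, for the holdings, for the misallocated volume in one asset, and for the misallocated volume in the portfolio. If short selling is allowed, the three orders are $1$, $\log(2L)$ and $\sqrt L\log(2L)$, where $L=\min\{m,2\ln N\}$. If it is prohibited and $m\ge3$, all three orders are $\sqrt N$. Hence the constraints can increase sensitivity by an unbounded factor. We also give upper bounds for asymmetric permanent impact. These require strict convexity of the objective when short selling is prohibited, and of the expected cost when it is allowed.

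**Keywords:** price impact, execution cost problem, estimation error, sensitivity analysis, optimal Lipschitz constant

## 1 Introduction

Selling a large portfolio moves prices against the seller. In the model of Almgren and Chriss (2000), this effect is described by a temporary impact matrix $H$ and a permanent impact matrix $\Gamma$. The investor splits the initial holding $S\in\mathbb R^m$ into packages $n_1,\dots,n_N$, traded at intervals of length $\tau$, so as to balance the mean of the execution cost against its variance. Since $H$ and $\Gamma$ must be estimated, one needs to know how far the computed strategy $\bar n$ can be from the true optimal strategy $n^*$.

This question was studied by Moazeni et al. (2008), published in revised form as Moazeni et al. (2010). They show that only the *combined impact matrix* $\Theta=\frac1\tau(H+H^T)-\Gamma$ matters. Their Theorems 3.1 and 3.3 bound $\|n^*-\bar n\|_2$ by $\|\Delta\Theta\|_2\|S\|_2$ times a magnification factor. The second theorem treats short selling constraints by means of a result of Hager (1979). For well conditioned symmetric $\Theta$ and a singular covariance matrix, the two factors are at least of order $\sqrt m\,N^4$ and $\sqrt m\,N^8$. Their simulations, on the other hand, suggest that the constraints make the strategy less sensitive.

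The stability of general quadratic and nonlinear programs has a long history, e.g., see Daniel (1973) and Subotić et al. (2020). Cánovas et al. (2025) compute the exact Lipschitz modulus of a convex quadratic program when the Hessian is not perturbed. Na and Anitescu (2020) and Shin et al. (2022) obtain bounds for dynamic problems that are uniform in the horizon. Their constants depend on curvature bounds which, in our problem, are not uniform in the risk aversion and the covariance matrix. Within optimal execution, Moazeni et al. (2013) stabilize robust strategies by regularization, and Hey et al. (2023) study the cost of a misspecified impact model. Donnelly et al. (2026) prove local Lipschitz continuity for one asset with transient impact, without studying the size of the constants. To our knowledge, the optimal magnification factors for portfolios have not been determined.

The choice of distance matters here. When two fixed smooth schedules are cut into finer packages, their Euclidean distance decays like $N^{-1/2}$, although the holdings come no closer. Writing $x_k$ for the holding after period $k$, we therefore consider four distances:

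$$
\begin{aligned}
d_2&=\|n^*-\bar n\|_2, & d_{\rm pos}&=\max_k\|x_k^*-\bar x_k\|_2,\\
d_{\rm asset}&=\max_i\sum_{k=1}^N|n^*_{ik}-\bar n_{ik}|, & d_{\rm tot}&=\sum_{k=1}^N\|n_k^*-\bar n_k\|_2 .
\end{aligned}
$$

The sums in $d_{\rm asset}$ are the errors which Moazeni et al. (2008) report, after normalization, in their simulations.

We first treat $d_2$. For symmetric positive definite combined impact matrices and $m\ge3$, we find the exact constant, both with and without constraints. With constraints, we also obtain a bound under exactly the hypotheses of Theorem 3.3 of Moazeni et al. (2008), and its factor is smaller than their explicit factor in every instance.

Our main results concern the other three distances. Table 1 gives the optimal magnification factors when the true and estimated combined impact matrices are symmetric with eigenvalues in $[1/2,2]$. The risk aversion and the covariance matrix $C$ are arbitrary. Each entry is both an upper and a lower bound, up to absolute constants.

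| | $d_2$ | $d_{\rm pos}$ | $d_{\rm asset}$ | $d_{\rm tot}$ |
|---|---|---|---|---|
| Short selling allowed, $m\ge1$ | $1$ | $1$ | $\log(2L)$ | $\sqrt L\,\log(2L)$ |
| Short selling prohibited, $m\ge3$ | $1$ | $\sqrt N$ | $\sqrt N$ | $\sqrt N$ |

Table 1: Orders of the optimal magnification factors, with $L=\min\{m,2\ln N\}$.

Thus, for large portfolios in this class, the worst-case error in one asset grows like $\log\log N$ without constraints and like $\sqrt N$ with them. If the condition number of $C$ is at most $\kappa_0$, the constrained entry for $d_{\rm pos}$ becomes $\min\{\sqrt N,\kappa_0^{1/4}\}$.

Several of our tools are classical. The starting point is the variational argument of Daniel (1973). We represent the strategy by subordination, in the sense of Bochner (1949), and split a Duhamel integral as is usual for analytic semigroups, e.g., see Pazy (1983). The logarithmic upper bounds adapt the dyadic argument of Rademacher (1922) and Menchoff (1923). The matching example combines two known devices. One is the Hilbert matrix, as in the work of Kwapień and Pełczyński (1970) on triangular truncation. The other is a geometric spectrum, as in the work of Gupta et al. (2021) on the length of a single gradient flow.

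In §2 we formulate the problem and prove two preliminary lemmas. The upper bounds are established in §3. In §4 we construct the matching examples and complete the proof of Table 1. We conclude in §5.

We use the following notations. For finite sequences $u,v$ of $m$-vectors, $\langle u,v\rangle=\sum_ku_k^Tv_k$ and $\|u\|_2^2=\langle u,u\rangle$. An $m\times m$ matrix acts on such a sequence term by term. For symmetric $A\succ0$ we put $\|u\|_A=\|A^{1/2}u\|_2$, and for symmetric $F$ we put $|F|=(F^2)^{1/2}$. The spectral norm and condition number are $\|\cdot\|_2$ and $\kappa_2(\cdot)$, and $e_i$ is the $i$th coordinate vector. Throughout, $N\ge2$ and

$$c_N=\sqrt{1-1/N},\qquad L=\min\{m,2\ln N\}\ge1,\qquad \Lambda=4+\log_2L .$$

## 2 The Execution Cost Problem

An *execution position* is a deterministic sequence $x=(x_0,\dots,x_N)$ with $x_0=S\ge0$ and $x_N=0$. Its *execution strategy* is $n_k=x_{k-1}-x_k$. The package $n_k$ trades at the price $P_{k-1}-Hn_k/\tau$, and $P_k=P_{k-1}+\tau^{1/2}\xi_k-\Gamma n_k$, where the $\xi_k$ are independent and centered with covariance matrix $C$. The investor minimizes the mean of the execution cost plus $\mu\ge0$ times its variance.

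Put $R=2\mu\tau C$ and $z=(x_1^T,\dots,x_{N-1}^T)^T$. As computed in §2 of Moazeni et al. (2008), the problem is

$$\min_z\ \tfrac12z^TWz-x_1^T\Theta S. \tag{1}$$

Here $W$ is block tridiagonal, with $\Theta+\Theta^T+R$ on the diagonal, $-\Theta$ below it and $-\Theta^T$ above it. We write $W_0$ for this matrix when $\mu=0$. Following the same authors, we say that *short selling is prohibited* when the constraints $n_k\ge0$, $1\le k\le N$, are added to (1). These constraints exclude all purchases.

Write $\Theta=A+K$, with $A$ symmetric and $K$ skew-symmetric. Then $K=0$ exactly when $\Gamma$ is symmetric. For any sequence $x=(x_0,\dots,x_N)$, define

$$(Dx)_k=x_{k-1}-x_k,\qquad (Mx)_k=x_{k-1}+x_k,\qquad 1\le k\le N.$$

Let $\Pi$ be the orthogonal projection which subtracts from a sequence of length $N$ its time average. A *round trip* is a sequence $y$ with $y_0=y_N=0$. It satisfies $\Pi Dy=Dy$ and $\|Dy\|_2,\|My\|_2\le2\|y\|_2$.

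With $n=Dx$, the gradient of (1) with respect to $x_k$ is

$$g_k(x)=\Theta^Tn_{k+1}-\Theta n_k+Rx_k,\qquad 1\le k\le N-1. \tag{2}$$

For any sequence $x$ and any round trip $y$, summation by parts gives

$$B(x,y)\stackrel{\rm def}{=}\sum_{k=1}^{N-1}y_k^Tg_k(x)=\langle Dy,\;A\,Dx+K\,Mx\rangle+\sum_{k=1}^{N-1}y_k^TRx_k. \tag{3}$$

In particular, $B(y,y)$ is the quadratic form of $W$. If $W\succ0$, a feasible $x$ is the unique optimal position if and only if $B(x,x'-x)\ge0$ for all feasible $x'$. We measure the curvature of the problem by

$$\alpha=\min\{B(y,y):\ y\text{ is a round trip},\ \|Dy\|_2=1\}.$$

The first lemma is a form of the discrete Wirtinger inequality, e.g., see Fan et al. (1955).

**Lemma 2.1.** *(a) Every round trip satisfies $\|\Pi My\|_2\le\cot(\pi/N)\|Dy\|_2$.*

*(b) $W_0\succ0$ if and only if $A\succ0$ and $\rho\stackrel{\rm def}{=}\cot(\pi/N)\|A^{-1/2}KA^{-1/2}\|_2<1$. In this case, for every round trip $y$,*

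$$B(y,y)\ge(1-\rho)\|Dy\|_A^2+\lambda_{\min}(R)\|y\|_2^2 .$$

*Consequently $\alpha\ge(1-\rho)\lambda_{\min}(A)+\lambda_{\min}(R)/4$.*

*Proof.* Regard $y$ as $N$-periodic, and let $\hat d_0,\dots,\hat d_{N-1}$ be the unitary discrete Fourier transform of $Dy$. Then $\hat d_0=0$. For $j\ge1$, the $j$th coefficient of $My$ is $\mathrm i\cot(\pi j/N)\hat d_j$. Parseval's identity gives (a). For $R=0$ it also gives

$$B(y,y)=\sum_{j=1}^{N-1}\hat d_j^{\,*}\big(A+\mathrm i\cot(\pi j/N)K\big)\hat d_j .$$

The only restriction on these coefficients is that $\hat d_{N-j}$ be the conjugate of $\hat d_j$, and the terms $j$ and $N-j$ are equal. Hence $W_0\succ0$ if and only if all the displayed Hermitian matrices are positive definite. Averaging the matrices for $j$ and $N-j$ shows that this requires $A\succ0$. The spectrum of $\mathrm iA^{-1/2}KA^{-1/2}$ is symmetric about zero, so the remaining condition is $\rho<1$. Each matrix then dominates $(1-\rho)A$, which proves the inequalities. □

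For $a\ge0$, let $f_k(a)$ solve

$$f_{k-1}+f_{k+1}=(2+a)f_k,\qquad f_0=1,\quad f_N=0 .$$

Then $f_k(0)=1-k/N$. For $a=4\sinh^2(\omega/2)$ with $\omega>0$,

$$f_k(a)=\frac{\sinh((N-k)\omega)}{\sinh(N\omega)},\qquad e^{-k\omega}\big(1-e^{-2(N-k)\omega}\big)\le f_k(a)\le e^{-k\omega}. \tag{4}$$

Thus $f_k(a)$ decreases strictly in $k$, and for $a>0$ we have $\sum_{k\ge1}f_k(a)\le(e^\omega-1)^{-1}\le a^{-1/2}$. If $\Theta=A\succ0$ and short selling is allowed, then (2) yields the solution of Almgren and Chriss (2000),

$$x_k^*=f_k(A^{-1}R)\,S. \tag{5}$$

**Lemma 2.2.** *There are random variables $0=\sigma_0\le\sigma_1\le\dots\le\sigma_N=\infty$ such that*

$$f_k(a)=\mathbf E\big(e^{-a\sigma_k};\ \sigma_k<\infty\big)\qquad\text{for all }a\ge0.$$

*For $1\le k\le N-1$, they satisfy $\Pr(\sigma_k<1/N)\le1/N$ and $\Pr(N^3<\sigma_k<\infty)\le1/(8N)$. Moreover, $f_k$ is nonincreasing in $a$, and $-f_1'(1)\ge1/9$.*

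*Proof.* Start a continuous-time random walk at $k$, jumping up and down at rate one each. Let $\sigma_k$ be the time at which it reaches $0$, with $\sigma_k=\infty$ if it reaches $N$ first. Conditioning on the first jump gives the recursion which defines $f_k$.

To reach $0$ from $k$, the walk must pass through $k-1$. By the strong Markov property, $\sigma_k$ is therefore stochastically larger than $\sigma_{k-1}$. Applying all the quantile functions to one uniform random variable makes the sequence nondecreasing.

A downward jump occurs before time $1/N$ with probability at most $1/N$. The mean exit time from $(0,N)$ is $k(N-k)/2\le N^2/8$, so Markov's inequality gives the second estimate. Finally, restricting to a downward first jump gives $-f_1'(1)\ge\int_0^\infty te^{-t}e^{-2t}\,dt=1/9$. □

## 3 Upper Bounds on the Sensitivity of the Optimal Execution Strategy

In this section, the impact matrices are perturbed while $R$ and $S$ stay fixed. A bar marks a quantity of the perturbed problem, so that $\bar\Theta=\Theta+\Delta\Theta$, $\bar A=A+\Delta A$ and $\bar K=K+\Delta K$. The optimal positions are $x^*$ and $\bar x$. The perturbation need not be small.

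We begin with the argument of Daniel (1973), written in terms of trades.

**Lemma 3.1.** *Let $W\succ0$, $\bar W\succ0$ and $y=\bar x-x^*$. Whether short selling is allowed or prohibited,*

$$\bar B(y,y)\le-\langle Dy,\ \Delta A\,\Pi n^*+\Delta K\,\Pi Mx^*\rangle=\sum_{k=1}^{N-1}y_k^T\big(\Delta\Theta\,n_k^*-\Delta\Theta^Tn_{k+1}^*\big). \tag{6}$$

*Proof.* Optimality gives $B(x^*,y)\ge0$ and $\bar B(\bar x,y)\le0$. Hence $\bar B(y,y)\le-(\bar B-B)(x^*,y)$. Now apply (2), (3) and $\Pi Dy=Dy$. □

We first consider the case in which short selling is allowed.

**Theorem 3.1.** *Let short selling be allowed, let $\Theta$ and $\bar\Theta$ be symmetric positive definite, and put $\kappa=\kappa_2(\Theta)$. Then*

$$d_2\le c_N\,\frac{1+\kappa}{2\sqrt\kappa}\,\frac{\|\Delta\Theta\|_2\|S\|_2}{\bar\alpha},\qquad\text{where}\quad\bar\alpha\ge\lambda_{\min}(\bar\Theta)+\tfrac12\mu\tau\lambda_{\min}(C). \tag{7}$$

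*Proof.* Let $x^\circ=(S,0,\dots,0)$, $u=\Pi n^*$ and $u^\circ=\Pi Dx^\circ$. Then $\|u^\circ\|_2=c_N\|S\|_2$ and $\|u^\circ\|_\Theta=c_N\|S\|_\Theta$. The equation $B(x^*,x^\circ-x^*)=0$ reads

$$\langle u^\circ-u,\Theta u\rangle=\sum_{k=1}^{N-1}(x_k^*)^TRx_k^*\ge0. \tag{8}$$

Let $\lambda_1\le\lambda_2$ be the extreme eigenvalues of $\Theta$. From $(\Theta-\lambda_1I)(\lambda_2I-\Theta)\succeq0$ we obtain the Kantorovich inequality

$$(\lambda_1+\lambda_2)\langle u,\Theta u\rangle\ge\|\Theta u\|_2^2+\lambda_1\lambda_2\|u\|_2^2\ge2\sqrt{\lambda_1\lambda_2}\,\|\Theta u\|_2\|u\|_2 .$$

By (8), $\langle u,\Theta u\rangle\le\|u^\circ\|_2\|\Theta u\|_2$. Hence $\|u\|_2\le\frac{1+\kappa}{2\sqrt\kappa}c_N\|S\|_2$. Inequality (6) gives $\bar\alpha d_2\le\|\Delta\Theta\|_2\|u\|_2$, and Lemma 2.1 bounds $\bar\alpha$. □

For any two execution positions,

$$\max\{2d_{\rm pos},\ d_{\rm asset}\}\le d_{\rm tot}\le\sqrt N\,d_2. \tag{9}$$

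Without constraints, the factor $\sqrt N$ can be removed almost entirely. We need the following inequality of Rademacher–Menchoff type.

**Lemma 3.2.** *Let $F$ be a continuous function from a compact interval $\Omega$ to the symmetric $m\times m$ matrices, with*

$$\int_\Omega|F(t)|\,dt\preceq I,\qquad \int_\Omega\|F(t)\|_2\,dt\le L .$$

*Let $v:\Omega\to\mathbb R^m$ be continuous. Assume that $\|v(t)\|_2\le\nu$ for all $t$, and that $\sum_j\|v(t_j)-v(t_{j-1})\|_2^2\le\nu^2$ for every increasing sequence in $\Omega$. Then, for every unit vector $c$,*

$$\int_\Omega|c^TFv|\,dt\le\Lambda\nu,\qquad\int_\Omega\|Fv\|_2\,dt\le\sqrt L\,\Lambda\nu .$$

*Proof.* For a bounded vector function $u$, put $[u]=(\int_\Omega u^T|F|u\,dt)^{1/2}$. Pointwise we have $|c^TFu|^2\le(c^T|F|c)(u^T|F|u)$ and $\|Fu\|_2^2\le\|F\|_2\,u^T|F|u$. The Cauchy–Schwarz inequality then gives

$$\int_\Omega|c^TFu|\,dt\le[u],\qquad\int_\Omega\|Fu\|_2\,dt\le\sqrt L\,[u]. \tag{10}$$

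It remains to prove $[v]\le\Lambda\nu$. We may assume that $F$ is not identically zero.

Bisect $\Omega$ repeatedly into parts of equal mass for the measure $\|F\|_2\,dt$. Each interval of level $j$ has mass at most $L2^{-j}$, so the integral of $|F|$ over it is at most $\min\{1,L2^{-j}\}I$. Let $v^j$ be the step function which, on each interval of level $j$, takes the value of $v$ at the left endpoint. Then $[v^0]\le\nu$.

On the left half of an interval of level $j-1$, the function $v^j-v^{j-1}$ vanishes. On the right half, it equals the increment of $v$ over the left half. These increments are taken over nonoverlapping intervals, so

$$[v^j-v^{j-1}]^2\le\min\{1,L2^{-j}\}\,\nu^2 .$$

Wherever $F(t)\ne0$, the left endpoints converge to $t$, so $v^j(t)\to v(t)$. Dominated convergence and the triangle inequality yield

$$[v]\le\nu\Big(1+\int_0^\infty\min\{1,L2^{-r}\}^{1/2}dr\Big)=\nu\Big(1+\log_2L+\frac2{\ln2}\Big)\le\Lambda\nu .\qquad\square$$

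The next theorem is stated in terms of relative errors. When $W_0\succ0$ and $\bar W_0\succ0$, define

$$\delta=\|\bar A^{-1/2}\Delta A\,A^{-1/2}\|_2,\qquad \delta_K=N\|\bar A^{-1/2}\Delta K\,A^{-1/2}\|_2,\qquad\gamma=N\|A^{-1/2}KA^{-1/2}\|_2 .$$

Define $\bar\gamma$ in the same way from $\bar A$ and $\bar K$, and put

$$\beta=\frac1{1-\bar\rho}\Big(2\bar\gamma\delta+\delta_K+\frac{\gamma(\delta+\delta_K)}{1-\rho}\Big).$$

Note that $\beta=0$ when $\Gamma$ and its perturbation are symmetric.

**Theorem 3.2.** *Let short selling be allowed, and assume $W_0\succ0$ and $\bar W_0\succ0$. Then, for every $\mu\ge0$, every covariance matrix, every period $k$ and every asset $i$,*

$$\|n^*-\bar n\|_{\bar A}\le\big(c_N\delta+\beta/\sqrt N\big)\|S\|_A, \tag{11}$$

$$\|x_k^*-\bar x_k\|_{\bar A}\le\big(1.51\,(1-k/N)\,\delta+\beta/2\big)\|S\|_A, \tag{12}$$

$$\sum_{j=1}^N|n_{ij}^*-\bar n_{ij}|\le\|\bar A^{-1/2}e_i\|_2\,\big(14\Lambda\delta+\beta\big)\|S\|_A, \tag{13}$$

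$$\sum_{j=1}^N\|n_j^*-\bar n_j\|_{\bar A}\le\big(9\sqrt L\,\Lambda\delta+\beta\big)\|S\|_A. \tag{14}$$

*Proof.* By linearity we may assume $\|S\|_A=1$. In Steps 1–4 we also assume $K=\bar K=0$.

*Step 1: proof of (11).* Inequality (8) gives $\|\Pi n^*\|_A\le c_N$. By (6), $\|n^*-\bar n\|_{\bar A}\le\delta\|\Pi n^*\|_A$.

*Step 2: proof of (12).* Put

$$Q=A^{-1/2}RA^{-1/2},\quad\bar Q=\bar A^{-1/2}R\bar A^{-1/2},\quad V=\bar A^{1/2}A^{-1/2},\quad Z=\bar A^{-1/2}\Delta A\,A^{-1/2},\quad s=A^{1/2}S .$$

Then $\|s\|_2=1$, $\|Z\|_2=\delta$ and $VQ-\bar QV=ZQ$. Define $w(t)=(e^{-t\bar Q}V-Ve^{-tQ})s$ for $t\ge0$, and set $w(\infty)=0$. By (5) and Lemma 2.2,

$$\bar A^{1/2}(\bar x_k-x_k^*)=\mathbf E\,w(\sigma_k). \tag{15}$$

Differentiating $e^{-(t-r)\bar Q}Ve^{-rQ}$ in $r$ shows that

$$w(t)=\int_0^te^{-(t-r)\bar Q}ZQe^{-rQ}s\,dr .$$

On $[0,t/2]$, integrate by parts using $Qe^{-rQ}=\frac d{dr}(I-e^{-rQ})$, and substitute $t-r=\theta t$. On $[t/2,t]$, substitute $r=\theta t$. With $\psi(a)=ae^{1-a}$, the result is

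$$
\begin{aligned}
w(t)={}&e^{-t\bar Q/2}Z(I-e^{-tQ/2})s\\
&+\int_{1/2}^1\Big(e^{-(1-\theta)t\bar Q}Z\,\psi(\theta tQ)-\psi(\theta t\bar Q)\,Z\,(I-e^{-(1-\theta)tQ})\Big)s\,\frac{d\theta}{e\,\theta}.
\end{aligned} \tag{16}
$$

Thus $w$ is a signed mixture, of total mass $c_*=1+2\ln2/e<1.51$, of functions

$$\phi(t)=p(t\bar Q)\,Z\,q(tQ)\,s.$$

Each of $p$ and $q$ has one of the forms $e^{-\theta a}$, $1-e^{-\theta a}$ or $\psi(\theta a)$, with $\theta\ge0$. On $[0,\infty)$, each such function takes values in $[0,1]$, has total variation at most $2$, and satisfies $|ap'(a)|\le1$.

In particular, $\|w(t)\|_2\le c_*\delta$. Since $\Pr(\sigma_k<\infty)=f_k(0)=1-k/N$, inequality (12) follows from (15).

*Step 3: the variation of $w$.* Let $\Omega=[1/N,N^3]$, and put

$$F(t)=\tfrac12\tfrac d{dt}p(t\bar Q),\qquad G(t)=\tfrac12\tfrac d{dt}q(tQ).$$

Diagonalizing $\bar Q$ shows that $\int_\Omega|F|\,dt\preceq I$. Also $\|F(t)\|_2\le\min\{\operatorname{tr}|F(t)|,\,1/(2t)\}$, so $\int_\Omega\|F\|_2\,dt\le L$. The same bounds hold for $G$.

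Let $a_i$ be the eigenvalues of $Q$, and let $s_i$ be the coordinates of $s$ in an orthonormal eigenbasis. For any increasing sequence $(t_j)$,

$$\sum_j\|(q(t_jQ)-q(t_{j-1}Q))s\|_2^2=\sum_is_i^2\sum_j\big(q(t_ja_i)-q(t_{j-1}a_i)\big)^2\le4 .$$

Hence $v(t)=Zq(tQ)s$ satisfies the hypotheses of Lemma 3.2 with $\nu=2\delta$. So does $\tilde v(t)=Z^Tp(t\bar Q)c$, for any unit vector $c$. We have

$$\phi'=2Fv+2p(t\bar Q)ZGs,\qquad c^T\phi'=2c^TFv+2s^TG\tilde v .$$

By (10), $\int_\Omega\|Gs\|_2\,dt\le\sqrt L$. Applying Lemma 3.2 to the other three terms, and integrating over the mixture (16), we get

$$\int_\Omega|c^Tw'|\,dt\le8c_*\Lambda\delta,\qquad\int_\Omega\|w'\|_2\,dt\le c_*(4\Lambda+2)\sqrt L\,\delta. \tag{17}$$

*Step 4: proof of (13) and (14).* Let $\|u\|$ denote either $|c^Tu|$ or $\|u\|_2$. Write $w=w_1+w_2$, where $w_1$ equals $w$ on $\Omega$ and vanishes elsewhere. The sequence $\sigma_k$ is nondecreasing, so it enters and leaves $\Omega$ at most once. Therefore

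$$\sum_{k=1}^N\|w_1(\sigma_{k-1})-w_1(\sigma_k)\|\le\int_\Omega\|w'\|\,dt+2c_*\delta .$$

Since $w(0)=w(\infty)=0$, Lemma 2.2 gives $\sum_{k=0}^N\mathbf E\|w_2(\sigma_k)\|\le\frac98c_*\delta$. Consequently, by (15),

$$\sum_{k=1}^N\|\bar A^{1/2}(\bar n_k-n_k^*)\|\le\int_\Omega\|w'\|\,dt+\tfrac{17}4c_*\delta .$$

By (17) and $\Lambda\ge4$, the right side is at most $14\Lambda\delta$ for the first choice of $\|\cdot\|$, and at most $9\sqrt L\Lambda\delta$ for the second. This proves (14). Taking $c$ parallel to $\bar A^{-1/2}e_i$ proves (13).

*Step 5: asymmetric impact.* Let $x^0$ and $\bar x^0$ be the optimal positions when $K$ and $\bar K$ are replaced by zero. Steps 1–4 apply to this pair. Put $\zeta=x^*-x^0$ and $\bar\zeta=\bar x-\bar x^0$. By (3), for every round trip $y$,

$$B(\zeta,y)=-\langle Dy,KMx^0\rangle,\qquad\bar B(\bar\zeta,y)=-\langle Dy,\bar KM\bar x^0\rangle. \tag{18}$$

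Since $|f_{k-1}+f_k-1|\le1$, formula (5) gives $\|(Mx^0)_k-S\|_A\le1$, and hence $\|\Pi Mx^0\|_A\le\sqrt N$. Taking $y=\zeta$ in (18) and using Lemma 2.1, we obtain

$$\|D\zeta\|_A\le\frac{\gamma}{(1-\rho)\sqrt N}.$$

Now take $y=\bar\zeta-\zeta$. Then (18) gives

$$\bar B(y,y)=-\big\langle Dy,\ \bar KM(\bar x^0-x^0)+\Delta K\,\Pi Mx^0+\Delta A\,D\zeta+\Delta K\,\Pi M\zeta\big\rangle .$$

By Step 2 and $\sum_{k=1}^{N-1}(1-k/N)^2\le N/3$, we have $\|M(\bar x^0-x^0)\|_{\bar A}\le2\sqrt N\delta$. By Lemma 2.1(a), $\|\Pi M\zeta\|_A\le N\|D\zeta\|_A$. Therefore

$$(1-\bar\rho)\|Dy\|_{\bar A}\le\frac{2\bar\gamma\delta+\delta_K}{\sqrt N}+(\delta+\delta_K)\|D\zeta\|_A ,$$

so that $\|Dy\|_{\bar A}\le\beta/\sqrt N$. As in (9), this implies $\sum_k\|(Dy)_k\|_{\bar A}\le\beta$ and $\max_k\|y_k\|_{\bar A}\le\beta/2$. Since $\bar x-x^*=(\bar x^0-x^0)+y$, all four inequalities follow. □

The factors $N$ in $\gamma$ and $\delta_K$ reflect the scaling of the model. Fix the horizon $T=N\tau$ and the impact matrices, with $H+H^T\succ0$ and $\bar H+\bar H^T\succ0$. As $N\to\infty$, we have $A/N\to(H+H^T)/T$, while $K$ does not change. Hence $\delta$, $\delta_K$, $\gamma$ and $\bar\gamma$ converge. If the limits of $\gamma$ and $\bar\gamma$ are below $\pi$, then $\beta$ stays bounded, and (12) is uniform under refinement of the trading grid.

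We now turn to the case in which short selling is prohibited.

**Theorem 3.3.** *Let short selling be prohibited, and assume $W\succ0$ and $\bar W\succ0$. Then*

$$d_2\le\frac{c_N}{\bar\alpha}\big(\|\Delta A\|_2+\sqrt N\|\Delta K\|_2\big)\|S\|_2, \tag{19}$$

$$d_2\le\frac{4}{\lambda_{\min}(\bar W)}\|\Delta\Theta\|_2\|S\|_2. \tag{20}$$

*Each of $2d_{\rm pos}$, $d_{\rm asset}$ and $d_{\rm tot}$ is at most $\sqrt N$ times either right side. If, in addition, $C\succ0$, and $\Theta$ and $\bar\Theta$ are symmetric with eigenvalues in $[\lambda_1,\lambda_2]\subset(0,\infty)$, then*

$$d_{\rm pos}\le\Big(\frac{\lambda_2}{\lambda_1}\,\kappa_2(C)\Big)^{1/4}\frac{\|\Delta\Theta\|_2\|S\|_2}{\lambda_1}. \tag{21}$$

*Proof.* The feasible strategies for asset $i$ form a simplex, whose vertices sell $S_i$ in a single period. At every vertex,

$$\sum_{k=1}^N(n_{ik}-S_i/N)^2=c_N^2S_i^2,\qquad\sum_{k=1}^N(x_{i,k-1}+x_{ik}-S_i)^2=(N-1)S_i^2 .$$

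Both sums are convex functions of the strategy. Summing over the assets gives $\|\Pi n^*\|_2\le c_N\|S\|_2$ and $\|\Pi Mx^*\|_2\le c_N\sqrt N\|S\|_2$. The first form of (6) now proves (19).

Let $y=\bar x-x^*$. Since $\|n^*\|_2\le\|S\|_2$, the second form of (6) gives $\lambda_{\min}(\bar W)\|y\|_2\le2\|\Delta\Theta\|_2\|S\|_2$. This proves (20). The next assertion follows from (9).

For (21), we may assume $\mu>0$, since otherwise both strategies equal $S/N$ in every period. Let $r_1\le r_2$ be the extreme eigenvalues of $R$, and put $b=\|\Delta\Theta\|_2\|\Pi n^*\|_2$. By (6),

$$\lambda_1\|Dy\|_2^2+r_1\|y\|_2^2\le b\,\|Dy\|_2 .$$

Hence $\|Dy\|_2\le b/\lambda_1$ and $\|y\|_2\le b/(2\sqrt{\lambda_1r_1})$. Telescoping $\|y_j\|_2^2$ from both ends gives

$$2\|y_k\|_2^2\le\sum_{j=1}^N|(Dy)_j^T(My)_j|\le2\|Dy\|_2\|y\|_2 .$$

It follows that

$$d_{\rm pos}^2\le\frac{b^2}{2\lambda_1^{3/2}r_1^{1/2}}. \tag{22}$$

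Up to an additive constant, twice the objective in (1) equals

$$\Phi(x)=\|\Pi Dx\|_\Theta^2+\sum_{k=1}^{N-1}x_k^TRx_k .$$

Selling equal packages in the first $j$ periods is feasible, and gives $\Phi\le\big(\lambda_2(1/j-1/N)+r_2(j-1)\big)\|S\|_2^2$. The choice $j=\min\{N,\lceil\sqrt{\lambda_2/r_2}\,\rceil\}$ yields

$$\lambda_1\|\Pi n^*\|_2^2\le\Phi(x^*)\le2\sqrt{\lambda_2r_2}\,\|S\|_2^2 .$$

Substitution in (22) proves (21). □

The hypotheses of (19) and (20) are those of Theorem 3.3 in Moazeni et al. (2008). The explicit factor in that theorem is always at least $2(1+4\sqrt m)/\lambda_{\min}(\bar W)$, so (20) improves it in every instance. For symmetric positive definite $\Theta$ and $\bar\Theta$, inequality (19) replaces it by $c_N/\lambda_{\min}(\bar\Theta)$.

## 4 Worst-Case Investigation

In this section, we construct examples which match the bounds of §3. We specify $\Theta$ and $R$ directly. Any symmetric $\Theta\succ0$ arises from $\Gamma=0$ and $H=\tau\Theta/2$, and any $R\succeq0$ arises from $C=R/(2\mu\tau)$ with $\mu>0$. An example with fewer than $m$ assets is completed by uncoupled assets with $S_i=0$ and $\Theta_{ii}=R_{ii}=1$.

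### 4.1 The Euclidean Constants

**Proposition 4.1.** *Fix $N\ge2$.*

*(a) For $m\ge3$ and each $\kappa\ge1$, the constant $c_N(1+\kappa)/(2\sqrt\kappa)$ in (7) cannot be decreased.*

*(b) For $m\ge2$, the constant $c_N$ in (19) cannot be decreased, even for symmetric positive definite matrices. The constant $1.51$ in (12) cannot be replaced by a number below $1$.*

*(c) For $m\ge2$, the coefficient $\sqrt N$ in (19) cannot be replaced by a number below $\sqrt{(N+1)/3}$.*

*Proof.* Suppose that $Re_j=0$, $\Theta e_j=e_j$ and $\lambda_{\min}(\Theta)=1$, with $\Theta$ symmetric. Let $\Delta\Theta=\epsilon(e_jv^T+ve_j^T)$, where $0<\epsilon<1$ and $v\perp e_j$ is a unit vector. Then $\|\Delta\Theta\|_2=\epsilon$ and $\bar\alpha\ge1-\epsilon$. When short selling is allowed, (2) shows that $n^*_{jk}$ and $\bar n_{jk}+\epsilon v^T\bar n_k$ do not depend on $k$. Hence

$$\lim_{\epsilon\to0}\frac{\bar n_{jk}-n_{jk}^*}{\epsilon}=-v^T(\Pi n^*)_k. \tag{23}$$

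(a) Take $j=3$, $\Theta=\operatorname{diag}(1,\kappa,1)$ and $R=rSS^T$, with

$$S=\frac{(1,\sqrt\kappa,0)^T}{\sqrt{1+\kappa}},\qquad v=\frac{(\sqrt\kappa,1,0)^T}{\sqrt{1+\kappa}},\qquad\chi=\frac1{S^Tv}=\frac{1+\kappa}{2\sqrt\kappa}.$$

The vectors $v$ and $S-\chi v$ lie in the eigenspaces of $\Theta^{-1}R$ for the eigenvalues $r/(\chi\sqrt\kappa)$ and $0$. By (5), as $r\to\infty$, the sequence $v^T\Pi n^*$ tends to $\chi\,\Pi(1,0,\dots,0)$. Its norm is $\chi c_N$, so (23) proves the claim.

(b) Take $j=2$, $\Theta=I_2$, $R=\operatorname{diag}(r,0)$, $v=e_1$ and $S=(1,\eta)^T$ with $\eta>0$. All trades in (5) are positive, so the constraints are inactive for small $\epsilon$. As $r\to\infty$, the sequence in (23) tends to $-\Pi(1,0,\dots,0)$. This sequence has norm $c_N$, and its $k$th partial sum has absolute value $1-k/N$. Finally let $\eta\to0$.

(c) Take $\Theta=I_2$, $R=0$, $S=(1,1)^T$ and $\Delta\Theta=-\Delta\Gamma=\epsilon(e_1e_2^T-e_2e_1^T)$. For small $\epsilon$ the constraints are inactive, and (3) gives $\bar n-n^*=-\Delta\Theta\,\Pi M\bar x$. As $\epsilon\to0$, we have $\bar\alpha\to1$. Since $x_k^*=(1-k/N)S$, we also have

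$$d_2/\epsilon\to\|\Pi Mx^*\|_2=c_N\sqrt{(N+1)/3}\;\|S\|_2 .\qquad\square$$

### 4.2 Logarithmic Growth When Short Selling Is Allowed

**Proposition 4.2.** *Let $2\le\ell\le m$ and $N\ge2\cdot16^\ell$, and let short selling be allowed. For $\Theta=I$ and $S=e_1$, there are $R\succ0$ and a symmetric matrix $Z$ with $\|Z\|_2\le\pi$ such that $\Delta\Theta=\epsilon Z$ gives*

$$\lim_{\epsilon\downarrow0}\frac{d_{\rm asset}}\epsilon\ge\frac{\ln\ell}5,\qquad\lim_{\epsilon\downarrow0}\frac{d_{\rm tot}}\epsilon\ge\frac{\sqrt\ell\,\ln\ell}{10}.$$

*Proof.* We use $\ell$ assets, and work in an orthonormal basis in which $S=\ell^{-1/2}(1,\dots,1)^T$. In this basis, the holding in the original first asset is $S^Tx_k$. Put

$$R=\operatorname{diag}(a_1,\dots,a_\ell),\qquad a_i=4\sinh^2(16^{-i}/2),\qquad Z_{ij}=\frac{(-1)^i-(-1)^j}{2(i-j)},\qquad Z_{ii}=0 .$$

By Hilbert's inequality, e.g., see Hardy et al. (1952), the matrix with entries $1/(i-j)$ and zero diagonal has norm at most $\pi$. The matrix $Z$ is symmetric, and is half the commutator of $\operatorname{diag}((-1)^i)$ with that matrix. Hence $\|Z\|_2\le\pi$.

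Let $u_k$ be the derivative of $\bar x_k$ at $\epsilon=0$. Differentiating the optimality equations gives

$$2u_k-u_{k-1}-u_{k+1}+Ru_k=ZRx_k^*,\qquad u_0=u_N=0 .$$

Substitution shows that the solution is

$$u_{ik}=\ell^{-1/2}\sum_{j\ne i}Z_{ij}\frac{a_j}{a_j-a_i}\big(f_k(a_i)-f_k(a_j)\big).$$

Equivalently,

$$u_k=\sum_{i=1}^\ell f_k(a_i)\,b_i,\qquad b_i=\ell^{-1/2}\sum_{j\ne i}\frac{Z_{ij}}{a_j-a_i}\,(a_je_i+a_ie_j).$$

Only odd values of $i-j$ contribute, and each nonzero quotient $Z_{ij}/(a_j-a_i)$ has the sign $(-1)^i$. Thus there is no cancellation in $b_i$. The reciprocals of the positive odd integers below $i$ sum to at least $\frac12\ln i$. Therefore

$$|S^Tb_i|\ge\frac{\ln i+\ln(\ell+1-i)}{2\ell}\ge\frac{\ln\ell}{2\ell},\qquad\|b_i\|_2\ge|e_i^Tb_i|\ge\frac{\ln i}{2\sqrt\ell}. \tag{24}$$

Put $k_j=2\cdot16^j$ for $0\le j\le\ell$, and let $\theta_{ji}=f_{k_{j-1}}(a_i)-f_{k_j}(a_i)$. These numbers are nonnegative, and $\sum_{j=1}^\ell\theta_{ji}\le1$. By (4),

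$$\theta_{ii}\ge e^{-1/8}(1-e^{-15/4})-e^{-2}>0.7 .$$

Hence, for any seminorm,

$$\sum_{k=1}^N\|u_{k-1}-u_k\|\ge\sum_{j=1}^\ell\Big\|\sum_{i=1}^\ell\theta_{ji}b_i\Big\|\ge\sum_{i=1}^\ell(2\theta_{ii}-1)\|b_i\|\ge0.4\sum_{i=1}^\ell\|b_i\| .$$

Apply this to the seminorms $|S^Tu|$ and $\|u\|_2$. The claims follow from (24) and $\ell!\ge\ell^{\ell/2}$. □

### 4.3 Square-Root Growth When Short Selling Is Prohibited

In the next example, a small holding in asset 2 hedges a large holding in asset 3. A small error in the cross impact leads the investor to sell the whole hedge in the first period, together with most of asset 1. The hedge cannot be bought back, so asset 3 is then liquidated at a substantially different speed.

**Proposition 4.3.** *Let short selling be prohibited. Let $J$ be an even integer with $64\le J\le N$, and put $h=J^{-1/2}$. Take $\Theta=I_3$, $\Delta\Theta=-4h(e_1e_2^T+e_2e_1^T)$, and*

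$$S=\begin{pmatrix}1\\h\\1\end{pmatrix},\qquad R=\begin{pmatrix}3&0&0\\0&h^2+h^4&-h^3\\0&-h^3&2h^4\end{pmatrix}.$$

*Then $\kappa_2(C)=3J^2$, the eigenvalues of $\bar\Theta$ lie in $[1/2,3/2]$, and*

$$\min\{d_{\rm pos},d_{\rm asset},d_{\rm tot}\}\ge\max_k|x_{3k}^*-\bar x_{3k}|\ge\frac3{80}\ge\frac{\sqrt J}{160}\,\|\Delta\Theta\|_2\|S\|_2 .$$

*Proof.* The eigenvalues of $\bar\Theta$ are $1$ and $1\pm4h$. Those of $R$ are $3$, $h^4$ and $h^2+2h^4$, and $(0,h,1)^T$ is an eigenvector for $h^4$. Thus (5) gives

$$x_k^*=\big(f_k(3),\ hf_k(h^4),\ f_k(h^4)\big)^T.$$

This position is decreasing, so it is also optimal under the constraints. We claim that

$$\bar x_k=\big((1-4h^2)f_k(3),\ 0,\ f_k(2h^4)\big)^T,\qquad1\le k\le N. \tag{25}$$

The position (25) is feasible. Let $\bar g_k=\bar\Theta(\bar n_{k+1}-\bar n_k)+R\bar x_k$ be its gradient. For every $k$, including $k=1$,

$$(\bar\Theta\bar n_k)_1=(1-4h^2)\big(f_{k-1}(3)-f_k(3)\big).$$

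The recursion for $f_k$ therefore gives $\bar g_{1k}=0$, and it also gives $\bar g_{3k}=0$.

From $5f_1(3)=1+f_2(3)\le1+f_1(3)$ we get $f_1(3)\le1/4$. Hence $\bar n_{11}\ge3/4$, and $\bar n_{1,j+1}\le1/4$ for $j\ge1$. For $1\le j\le N-1$, it follows that

$$\sum_{k=1}^j\bar g_{2k}=-h+4h(\bar n_{11}-\bar n_{1,j+1})-h^3\sum_{k=1}^jf_k(2h^4)\ge-h+2h-\frac h{\sqrt2}>0 .$$

Consequently, every feasible $x$ satisfies

$$\bar B(\bar x,x-\bar x)=\sum_{k=1}^{N-1}\bar g_{2k}x_{2k}=\sum_{j=1}^{N-1}n_{2,j+1}\sum_{k=1}^j\bar g_{2k}\ge0 .$$

This proves (25).

Put $a=h^4=J^{-2}$, $\varphi_k=f_k(a)-f_k(2a)\ge0$ and $\eta=\max_k\varphi_k$. Every scalar sequence satisfies, for $0\le k\le J$,

$$u_k=\Big(1-\frac kJ\Big)u_0+\frac kJu_J+\sum_{j=1}^{J-1}\mathcal G_{kj}\,(2u_j-u_{j-1}-u_{j+1}), \tag{26}$$

where $\mathcal G_{kj}=\min\{k,j\}(J-\max\{k,j\})/J\ge0$ and $\sum_j\mathcal G_{kj}=k(J-k)/2\le J^2/8$. Applied to $f_k(a)$, this gives $f_k(a)\ge1-k/J-1/8$. Next,

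$$2\varphi_j-\varphi_{j-1}-\varphi_{j+1}=a\big(f_j(a)-2\varphi_j\big)\ge a\big(1-j/J-1/8-2\eta\big).$$

Apply (26) to $\varphi$ at $k=J/2$. Since $\mathcal G_{J/2,j}$ is symmetric under $j\mapsto J-j$, we obtain

$$\eta\ge\tfrac18\big(\tfrac12-\tfrac18-2\eta\big).$$

Thus $\eta\ge3/80$. Finally, $\|\Delta\Theta\|_2=4/\sqrt J$ and $\|S\|_2<3/2$. □

Take $J=N$, with $N$ even. An error of size $4/\sqrt N$ then changes the constrained holding in asset 3 by at least 3.75% of its initial size. If short selling is allowed for the same data, Theorem 3.2 shows that all four distances are $O(N^{-1/2})$. The stabilizing effect of the constraints seen in the simulations of Moazeni et al. (2008) is therefore not a general property of the model.

### 4.4 The Optimal Magnification Factors

Fix $m$ and $N$. Consider all instances in which $\Theta\ne\bar\Theta$ are symmetric with eigenvalues in $[1/2,2]$, the holding $S\ge0$ is nonzero, and $\mu$ and $C$ are arbitrary. The *optimal magnification factor* for a distance $d$ is the supremum of $d/(\|\Delta\Theta\|_2\|S\|_2)$ over these instances.

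**Theorem 4.1.** *Let $N\ge2$. The following statements hold up to positive absolute constants.*

*(a) If short selling is allowed and $m\ge1$, the optimal magnification factors for $d_2$, $d_{\rm pos}$, $d_{\rm asset}$ and $d_{\rm tot}$ are $1$, $1$, $\log(2L)$ and $\sqrt L\log(2L)$ respectively.*

*(b) If short selling is prohibited and $m\ge3$, they are $1$, $\sqrt N$, $\sqrt N$ and $\sqrt N$.*

*(c) If the instances in (b) are restricted to $C\succ0$ with $\kappa_2(C)\le\kappa_0$, where $\kappa_0\ge1$, the factor for $d_{\rm pos}$ is $\min\{\sqrt N,\kappa_0^{1/4}\}$.*

*Proof.* In this class, $\beta=0$, $\delta\le2\|\Delta\Theta\|_2$ and $\bar\alpha\ge1/2$. The weighted norms are within a factor $\sqrt2$ of the Euclidean norm. Hence Theorems 3.2 and 3.3 give all the upper bounds.

For one asset with $S=\Theta=R=1$ and $\Delta\Theta=\epsilon$, the constraints are inactive and $\bar x_1=f_1(1/(1+\epsilon))$. All four distances are at least $|x_1^*-\bar x_1|$. By Lemma 2.2, every factor is therefore at least $1/9$. This settles the entries equal to $1$, and the others whenever the asserted order is below a fixed constant.

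For large $L$, part (a) follows from Proposition 4.2 with

$$\ell=\min\{m,\lfloor\log_{16}(N/2)\rfloor\}\ge L/6-2 .$$

For $N\ge64$, part (b) follows from Proposition 4.3 with $J=2\lfloor N/2\rfloor$. For part (c), let $J$ be the largest even integer not exceeding $\min\{N,\sqrt{\kappa_0/3}\}$. If $J\ge64$, apply Proposition 4.3. Otherwise the asserted order is bounded, and the estimate $1/9$ suffices. □

## 5 Concluding Remarks

For symmetric, well conditioned combined impact matrices, we have determined how strongly estimation errors can be magnified in the optimal execution strategy. The Euclidean error in the trades is bounded independently of the number of assets, the number of periods and the risk term. Without constraints, the same holds for the holdings, and the magnification of the misallocated volume in one asset grows at most like $\log\log N$. When purchases are prohibited and there are at least three assets, the magnification in these two measures can reach the order $\sqrt N$, because a hedge sold in error cannot be restored. For the holdings, a well conditioned covariance matrix rules out this growth.

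Some questions remain open. We have not determined the constrained factors for $d_{\rm pos}$, $d_{\rm asset}$ and $d_{\rm tot}$ when $m=2$, nor the dependence of the last two on $\kappa_2(C)$. For $m\ge2$, the best constant in (12) is only located between $1$ and $1.51$. Finally, Theorem 3.2 does not cover models in which strict convexity holds only because of the risk term.
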